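# Strategy-Proof Clustering without the Separation Axiom

Claude

*Autonomous unpublished manuscript*

**Abstract**

Agents report their preferences over locations, are divided into clusters, and use the facility assigned to their cluster. Perote-Peña and Perote (2003) showed that, for single-peaked preferences in the plane, no strategy-proof method groups close agents, separates isolated ones and is efficient within clusters. We drop the separation axiom and weaken efficiency to unanimity within clusters. In dimension at least two, a deterministic strategy-proof method must then send the whole society to the peak of one fixed agent. This holds on any domain containing the quadratic preferences of a family of matrices that includes the identity and has no nontrivial common invariant subspace. Three matrices arbitrarily close to the identity suffice, and the condition on subspaces is necessary. If all quadratic preferences are allowed, unanimity of the whole society already forces everyone but the dictator to be served at her peak. With Euclidean preferences alone, the original impossibility persists in every dimension. For agents who minimize expected ellipsoidal distance, lotteries escape it exactly when the ellipsoids have bounded elongation.

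JEL classification numbers: C44, D70.

Keywords: clustering, strategy-proofness, facility location, quadratic preferences, dictatorship.

## 1 Introduction

Consider a planner who must divide the residents of a region into districts and give each district a school or a health center. She may open as many districts as she likes, but only the residents know where they want to be served, and each must use the facility of the district to which she is assigned. Perote-Peña and Perote (2003) asked three things of this planner: residents who report close locations belong together, a resident far from everyone else forms her own district, and each facility is Pareto-efficient for its users. They proved that every such method is manipulable when there are at least three agents and all continuous single-peaked preferences on the plane are possible. We know of no later strengthening of their theorem.

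Their result leaves open what the planner can do if she asks for less. She might, for instance, decline to build a school for one remote household and still want separate schools for two distant towns. Their proof also uses indifference curves whose elongation grows with the ratio between the thresholds for "far" and "close", so it does not cover agents who care only about distance.

We show that the requirement on isolated residents is not the source of the difficulty. Keep only the requirement that close agents be grouped, and ask that a cluster whose members agree on a location be served there. In dimension two or more, a strategy-proof method then uses a single location, chosen by a dictator, provided the domain contains enough quadratic preferences. Theorem 5 gives the exact condition, which in the plane is met by circles and two nearly circular ellipses. On the domain of the original paper, we can even dispense with every requirement on individual clusters: unanimity of the whole society implies that all agents other than the dictator are sent to her peak.

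Two further results complete the picture. With Euclidean preferences only, in any dimension, a strategy-proof method that groups close agents and is unanimous within clusters never splits a society living at two points, however far apart they are (Theorem 11). For agents who minimize expected ellipsoidal distance, all three original requirements can be met by a strategy-proof lottery if and only if the elongation of the ellipsoids is bounded (Theorem 12). Each of Theorems 5 and 11 implies the original theorem.

When a single facility is imposed from the outset, much is known. See Moulin (1980) for the line, and Kim and Roush (1984) and Jia (2026) for Euclidean preferences. Border and Jordan (1983) obtained dictatorship for quadratic preferences that are even slightly non-separable, and Zhou (1991) extended dictatorship to rules whose range has dimension at least two. Those theorems do not apply directly here, since an agent may change her cluster, and may move other agents' facilities without moving her own. In our setting the single facility is a conclusion. Results on several facilities, such as Miyagawa (2001), Fotakis and Tzamos (2014) and Walsh (2020), fix their number and let agents choose among them. Our proofs use the option sets of Barberà and Peleg (1990) and the device of merging agents found in Sen (2001), but they rely on no earlier impossibility theorem. The next section contains the model, the results and their proofs.

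## 2 The model and the results

The society is $N=\{1,\dots,n\}$, with $n\ge 2$. Locations are points of the Euclidean space $E^m$, with norm $|\cdot|$. A *domain* $\mathcal D$ is a set of complete and transitive preferences on $E^m$, each having a unique best point, its *peak*. Given an economy $\mathbf R\in\mathcal D^n$, we write $p_i$ for the peak of agent $i$.

An *allocation method* $(C,L)$ assigns to each economy a partition $C(\mathbf R)$ of $N$ into *clusters* and a location $L_i(\mathbf R)$ to each agent. Members of one cluster receive the same location. The partition may depend on the whole reports, and not only on their peaks.

**Definition 1** *A method is **cohesive** if there is $\delta>0$ such that $i$ and $j$ are in the same cluster whenever $|p_i-p_j|\le\delta$. It is **separating** if there is $\Delta>0$ such that $\{i\}$ is a cluster whenever $|p_i-p_j|\ge\Delta$ for all $j\ne i$.*

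**Definition 2** *A method is **efficient within clusters** if the members of a cluster never all strictly prefer one same point to their location. It is **unanimous within clusters** if a cluster whose members have a common peak is always served at that peak. It is **unanimous** if everyone is served at $p$ whenever all $n$ peaks equal $p$.*

Each property in Definition 2 implies the next.

**Definition 3** *A method is **strategy-proof** if there are no $\mathbf R\in\mathcal D^n$, $i\in N$ and $R_i'\in\mathcal D$ such that $R_i$ strictly prefers $L_i(R_i',\mathbf R_{-i})$ to $L_i(\mathbf R)$.*

A *shape* is a symmetric positive definite $m\times m$ matrix $A$. Put $\langle u,v\rangle_A=u\cdot Av$ and $\|u\|_A^2=\langle u,u\rangle_A$. An agent of *type* $t=(p,A)$ ranks locations $z$ by the cost $\|z-p\|_A$. Throughout, $\mathcal A$ is a set of shapes containing the identity $I$, and $Q(\mathcal A)$ is the domain of all types with $p\in E^m$ and $A\in\mathcal A$. Thus $Q(\{I\})$ is the Euclidean domain.

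**Definition 4** *The set $\mathcal A$ is **irreducible** if $\{0\}$ and $E^m$ are the only linear subspaces that every $A\in\mathcal A$ maps into themselves.*

For example, let $J$ be the matrix of ones. For every $\varepsilon>0$, the set
$$\{I,\ I+\varepsilon\,\mathrm{diag}(1,\dots,m),\ I+\varepsilon J\}$$
is irreducible. A nonzero subspace invariant under the second matrix is spanned by coordinate vectors, and invariance under the third puts $(1,\dots,1)$ in it.

We can now state the main result.

**Theorem 5** *Let $m\ge2$, and let $(C,L)$ be a cohesive and strategy-proof method on a domain $\mathcal D\supseteq Q(\mathcal A)$.*

*(a) If $\mathcal A$ is irreducible and the method is unanimous within clusters, there is an agent $d$ such that $L_i(\mathbf R)=p_d$ for all $\mathbf R\in\mathcal D^n$ and all $i\in N$.*

*(b) If $\mathcal A$ consists of all shapes and the method is unanimous, there is an agent $d$ such that $L_i(\mathbf R)=p_d$ for all $\mathbf R\in\mathcal D^n$ and all $i\ne d$.*

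The theorem of Perote-Peña and Perote says that, for $m=2$, $n\ge3$ and a domain that contains all types, no strategy-proof method is cohesive, separating and efficient within clusters. It follows from either part, because such a method would serve an isolated agent $i\neq d$ at her own peak.

Irreducibility is necessary in (a). If $V$ is a nontrivial invariant subspace, so is $V^\perp$, and every squared cost splits into a term on $V$ and a term on $V^\perp$. Form one cluster, and take the $V$-component of its location from $p_1$ and the $V^\perp$-component from $p_2$. On $Q(\mathcal A)$ this method satisfies all the other hypotheses and has no dictator.

The exception for $d$ in (b) is also necessary. On $Q(\mathcal A)$, serve every $i\ne d$ at $p_d$, serve $d$ at her best point in the union of the closed $\delta$-balls around the other peaks, and cluster together the agents who receive the same location. This method is cohesive, unanimous and strategy-proof.

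The proof of Theorem 5 rests on five lemmas, in all of which the method is cohesive and strategy-proof on $\mathcal D\supseteq Q(\mathcal A)$. We first find a dictator between two groups with close peaks, and then show that her power extends to any distance.

A *bloc* is a nonempty set of agents who all report the same type in $Q(\mathcal A)$. By cohesion they receive the same location. The first lemma lets us treat a bloc as one agent. It passes from local to global incentive constraints, in the spirit of Carroll (2012).

**Lemma 6** *Fix the reports outside a bloc, and let $F(t)$ be the location of the bloc when it reports $t$.*

*(i) If $F(p,A)=y$, then $F(p',A)=y$ for all $p'\in[p,y]$, and $F(y,B)=y$ for all $B\in\mathcal A$.*

*(ii) The function $p\mapsto\|p-F(p,A)\|_A$ is 1-Lipschitz for $\|\cdot\|_A$.*

*(iii) $\|p-F(p,A)\|_A\le\|p-F(t')\|_A$ for every type $t'$.*

**Proof.** First suppose that the peak of $t'$ is within $\delta$ of $p$. Switch the members from $(p,A)$ to $t'$ one at a time. At every stage they all share a location, and by strategy-proofness no switch lowers its cost for type $(p,A)$. This proves (iii) for such $t'$.

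Now let $y=F(p,A)$, take $p'\in[p,y]$ with $0<|p'-p|\le\delta$, and put $z=F(p',A)$. The local form of (iii), used in both directions, gives
$$\|p-y\|_A\le\|p-z\|_A\le\|p-p'\|_A+\|p'-z\|_A\le\|p-p'\|_A+\|p'-y\|_A=\|p-y\|_A .$$
Equality holds throughout. So $z$ lies on the ray from $p$ through $p'$, at the same distance from $p$ as $y$, and $z=y$. Finitely many such steps prove the first claim of (i). The second follows because type $(y,B)$ can obtain its peak by reporting $(y,A)$.

The local form of (iii) also makes the function in (ii) locally 1-Lipschitz, hence 1-Lipschitz. By (i), this function vanishes at $F(t')$ for every $t'$, which gives (iii) in general. ■

A *pair* consists of two disjoint blocs, labelled 1 and 2, with the reports of any other agents held fixed. Types $t_1=(p_1,A_1)$ and $t_2=(p_2,A_2)$ are *close* if $|p_1-p_2|<\delta$. The two blocs then share a location, which we denote by $g(t_1,t_2)$. The pair is *sovereign* if $g(t,t)$ is the peak of $t$ for every type $t$.

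**Lemma 7** *Let $t_1,t_2$ be close and let $y=g(t_1,t_2)$.*

*(i) For all sufficiently small $s_1,s_2\ge0$, the location remains $y$ when the peaks are moved to $y+s_i(p_i-y)$.*

*(ii) If the pair is sovereign, then $\langle p_1-y,\,p_2-y\rangle_A\le0$ for $A=A_1$ and for $A=A_2$. Equivalently,*
$$\|p_1-y\|_A^2+\|p_2-y\|_A^2\le\|p_1-p_2\|_A^2 .$$

**Proof.** Contract both peaks toward $y$ by a common factor, in alternating steps so short that the types stay close. After each step the moving bloc still receives $y$ by Lemma 6(i), and so does the other by cohesion. Once both peaks are at distance less than $\delta/2$ from $y$, each can be moved further toward $y$ independently. This proves (i).

In a sovereign pair, bloc 1 can obtain the peak of bloc 2 by copying its type. Hence
$$\|s_1(p_1-y)\|_{A_1}^2\le\|s_1(p_1-y)-s_2(p_2-y)\|_{A_1}^2 .$$
Fix $s_1>0$, expand, divide by $s_2$ and let $s_2\downarrow0$. This gives (ii) for $A_1$, and the case of $A_2$ is symmetric. ■

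**Lemma 8** *Let $F$ be as in Lemma 6. Fix $A\in\mathcal A$ and points $p,q$, and put $x_s=q+s(p-q)$ and $y_s=F(x_s,A)$ for $s\in(0,1]$. Suppose that $\langle x_s-y_s,\,q-y_s\rangle_A\le0$ for all such $s$.*

*(i) If $y_1=p$, then $y_s=x_s$ for all $s$.*

*(ii) If $y_s=q$ for some $s$, then $y_1=q$.*

**Proof.** By Lemma 6, the function $c(s)=\|x_s-y_s\|_A^2$ is Lipschitz, and $c(s')\le\|x_{s'}-y_s\|_A^2$ with equality at $s'=s$. Wherever $c$ is differentiable, it follows that
$$s\,c'(s)=2\langle x_s-q,\,x_s-y_s\rangle_A\ge 2c(s).$$
So $c(s)/s^2$ is nondecreasing, which proves (i). In case (ii) we get $c(1)\ge\|p-q\|_A^2$. The hypothesis at $s=1$ reads $c(1)+\|q-y_1\|_A^2\le\|p-q\|_A^2$, so $y_1=q$. ■

**Lemma 9** *Let $m\ge2$ and let $\mathcal A$ be irreducible. In every sovereign pair there is $i\in\{1,2\}$ such that $g(t_1,t_2)=p_i$ for all close types.*

**Proof.** **Step 1: two fields of cones.** Let $O_1(q,B)$ be the set of locations $z$ with $|z-q|<\delta$ that bloc 1 can obtain when bloc 2 reports $(q,B)$. By Lemma 6, it obtains any such $z$ by reporting the peak $z$. By sovereignty and Lemmas 7(ii) and 8(i), $z\in O_1(q,B)$ implies $[q,z]\subseteq O_1(q,B)$. Define the closed convex cone
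$$K_1(q,B)=\{v:\ v\cdot(z-q)\le0\text{ for all }z\in O_1(q,B)\}.$$
We claim that, for $|p-q|<\delta$, we have $g((p,A),(q,B))=q$ if and only if $A(p-q)\in K_1(q,B)$.

If the location is $q$, then $q$ minimizes the cost of $(p,A)$ on each segment $[q,z]$ with $z\in O_1(q,B)$. The first-order condition is $A(p-q)\cdot(z-q)\le0$.

Conversely, suppose $A(p-q)\in K_1(q,B)$, and define $x_s,y_s$ as in Lemma 8. Lemma 7(ii) gives
$$\|y_s-q\|_A^2\le\langle x_s-q,\,y_s-q\rangle_A .$$
Thus $y_s\to q$ as $s\downarrow0$. For small $s$ we have $y_s\in O_1(q,B)$, so the right side is nonpositive and $y_s=q$. Lemma 8(ii) now proves the claim.

By Lemma 6(i), whether bloc 2 receives its peak $q$ does not depend on $B$. The claim therefore shows that $K_1(q,B)$ does not depend on $B$, and we write $K_1(q)$. Define $O_2$ and $K_2$ symmetrically. For close types,
$$g(t_1,t_2)=p_2\iff A_1(p_1-p_2)\in K_1(p_2),\qquad g(t_1,t_2)=p_1\iff A_2(p_2-p_1)\in K_2(p_1). \tag{1}$$
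Moving one peak all the way to the location, as Lemma 7(i) allows, we also get
$$g(t_1,t_2)=y\ \Longrightarrow\ A_i(p_i-y)\in K_i(y)\quad(i=1,2). \tag{2}$$

**Step 2: each $K_i$ has a closed graph.** Let $v_k\in K_1(q_k)$ with $(q_k,v_k)\to(q,v)$, and let $z\in O_1(q,I)$. By (1), $q-z\in K_2(z)$. For large $k$, put $y_k=g((z,I),(q_k,I))$. By Lemma 7(ii), $y_k$ is at distance less than $\delta$ from both $z$ and $q_k$. So it belongs to $O_2(z,I)$ and to $O_1(q_k,I)$. Lemma 7(ii) and the first membership give
$$|y_k-z|^2\le(q_k-z)\cdot(y_k-z)\le(q_k-q)\cdot(y_k-z),$$
so $y_k\to z$. The second membership gives $v_k\cdot(y_k-q_k)\le0$, and in the limit $v\cdot(z-q)\le0$. Hence $v\in K_1(q)$. The argument for $K_2$ is the same.

**Step 3: regular points.** We use generic continuity, as in Fort (1951). By Step 2, the function $q\mapsto\mathrm{dist}(v,K_1(q))$ is lower semicontinuous for each $v$, so its continuity points form a dense $G_\delta$ set. Call $q$ *regular* if it is a continuity point for every rational $v$, and hence for every $v$. By Baire's theorem, regular points are dense.

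Fix a regular $q$, write $K_i=K_i(q)$, and let $K^*=\{a:\ a\cdot b\ge0\text{ for all }b\in K_2\}$. We show that
$$A^{-1}K_1\subseteq K^*\quad\text{for every }A\in\mathcal A. \tag{3}$$
Let $b\in K_2$ and $q_s=q+sA^{-1}b$, with $s>0$ small. By (1), $g((q,I),(q_s,A))=q$, so $q\in O_1(q_s,A)$. Every $v\in K_1(q_s)$ therefore satisfies $v\cdot A^{-1}b\ge0$. By regularity, every element of $K_1$ is a limit of such vectors as $s\downarrow0$. This proves (3).

**Step 4: at a regular point, one cone is the whole space.** Keep $q$ as in Step 3. Given $u\in E^m$ and $A\in\mathcal A$, put, for small $s>0$,
$$y_s=g((q+su,A),(q,I)),\qquad a_s=\frac{q+su-y_s}{s},\qquad b_s=\frac{q-y_s}{s}.$$
Then $a_s-b_s=u$, and Lemma 7(ii) gives $a_s\cdot b_s\le0$ and $Aa_s\cdot b_s\le0$. In particular $|a_s|^2+|b_s|^2\le|u|^2$, so $y_s\to q$. Let $(a,b)$ be a limit point of $(a_s,b_s)$ as $s\downarrow0$. By (2) and Step 2, $Aa\in K_1$ and $b\in K_2$. Applying (3) with $A$ and with $I$, we obtain
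$$u=a-b,\qquad a,\,Aa\in K^*,\qquad b\in K_2,\qquad a\cdot b=Aa\cdot b=0. \tag{4}$$

Suppose that $K_2$ is neither $\{0\}$ nor $E^m$. Since $E^m\setminus\{0\}$ is connected, $K_2$ has a boundary point $b_0\ne0$. By the supporting hyperplane theorem, the set
$$\Phi=\{a\in K^*:\ a\cdot b_0=0\}$$
contains a nonzero vector. Take any $a_0\in\Phi$ and $A\in\mathcal A$, and apply (4) to $u=a_0-b_0$. As in the uniqueness part of Moreau's (1962) decomposition,
$$|a-a_0|^2=(a-a_0)\cdot(b-b_0)=-a\cdot b_0-a_0\cdot b\le0 .$$
So $a=a_0$ and $b=b_0$, and (4) gives $Aa_0\in\Phi$. The span of $\Phi$ is thus invariant under every $A\in\mathcal A$. It is nonzero and orthogonal to $b_0$, which contradicts irreducibility.

Hence $K_2=E^m$ or $K_2=\{0\}$. In the second case, the construction with $A=I$ gives $u=a\in K_1$ for every $u$, so $K_1=E^m$.

**Step 5: it is the same cone everywhere.** The sets $Z_i=\{q:K_i(q)=E^m\}$ are closed by Step 2. Their union contains the regular points, so it is $E^m$. Suppose $q\in Z_1\cap Z_2$, and take $q'$ with $0<|q'-q|<\delta$. By (1), $q$ lies in both $O_1(q',I)$ and $O_2(q',I)$. Then $q-q'$ lies in neither $K_1(q')$ nor $K_2(q')$, although $q'\in Z_1\cup Z_2$. So $Z_1$ and $Z_2$ are disjoint. By connectedness one of them is $E^m$, and (1) completes the proof. ■

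Assume now the hypotheses of Theorem 5(a) or 5(b). For every nonempty proper subset $S$ of $N$, the pair $(S,N\setminus S)$ is sovereign, by unanimity. Say that $S$ *prevails* if this pair is served at the peak of $S$ whenever its types are close. By Lemma 9, exactly one of $S$ and $N\setminus S$ prevails.

**Lemma 10** *Under the hypotheses of either part of Theorem 5, if $\{d\}$ prevails, then the conclusion of that part holds for $d$.*

**Proof.** Fix a set $X$ of agents, and fix reports for them in $\mathcal D\setminus Q(\mathcal A)$. Divide $N\setminus(X\cup\{d\})$ into $k\ge0$ blocs. If $d\notin X$, regard $\{d\}$ as one further bloc. We prove the conclusion for all types of the blocs, by lexicographic induction on $(|X|,k)$. This covers every economy.

**Step 1: agents in $X$.** Suppose $j\in X\setminus\{d\}$ receives $y$. By strategy-proofness she also receives $y$ when her type is $(y,I)$, so $y=p_d$ by induction.

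If $d\in X$, consider her report $(p_d,I)$. Under (a), it gives her $p_d$ by induction. Under (b), induction and cohesion show that it does so whenever another peak is within $\delta$ of $p_d$. In these cases her truthful report must give her $p_d$ as well.

**Step 2: a bloc $S\ne\{d\}$ whose peak is at distance less than $\delta$ from $p_d$ receives $p_d$.** If $d\in X$, this follows from Step 1 and cohesion. Let $d\notin X$. If $S=N\setminus\{d\}$, it holds because $\{d\}$ prevails.

Otherwise, choose an agent $h\notin S\cup\{d\}$ and fix all reports outside $S\cup\{d\}$. Let $t^*$ be the type of $h$ if $h\notin X$, and let $t^*=(p_h,I)$ if $h\in X$. Whatever type $d$ reports, $S$ obtains $p_d$ by reporting $t^*$. If $h\notin X$, this follows by induction, since two blocs have merged. If $h\in X$, it follows from Step 1 and cohesion.

By Lemma 6(iii), the pair $(\{d\},S)$ is therefore sovereign. By Lemma 9, at close types it is always served at $p_d$ or always served at the peak of $S$. The second alternative fails when $S$ reports $t^*$ and $0<|p_d-p_h|<\delta$.

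**Step 3: conclusion under (b).** Suppose a bloc $S\neq\{d\}$ receives $y\ne p_d$. Choose $p$ off the line through $p_d$ and $y$, with $|p-p_d|<\delta$. The vectors $y-p$ and $p_d-p$ are linearly independent, so some shape $A$ satisfies $\|y-p\|_A<\|p_d-p\|_A$. With type $(p,A)$, the bloc receives $p_d$ by Step 2, although it could obtain $y$. This contradicts Lemma 6(iii).

**Step 4: conclusion under (a).** We first show that every bloc $S$, including $\{d\}$ if it is one, receives either its own peak or $p_d$. Suppose $S$ receives a point $y$ different from both. Move its peak toward $y$, stopping short of $y$ at a distance less than $\delta/2$. The bloc still receives $y$, and the peak of $d$ still differs from $y$.

By unanimity within clusters, the cluster containing $S$ now contains some other agent. By Step 1 she is not in $X$, so she belongs to a bloc $T$, which receives $y$. Contract the peak of $T$ toward $y$ by a small positive factor. Then $T$ still receives $y$, the types of $S$ and $T$ are close, and so $S$ receives $y$ too. The peak of $d$ still differs from $y$.

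If $S$ or $T$ is $\{d\}$, this contradicts Step 2. Otherwise, move both peaks to $y$ by Lemma 7(i), and give $S$ the shape of $T$ by Lemma 6(i). The two now form one bloc served at $y\ne p_d$, contrary to the induction hypothesis.

It follows that $d$ receives $p_d$. Finally, let $S\ne\{d\}$ be a bloc of type $(p,A)$ with $p\ne p_d$, and let $F$ be its location as in Lemma 6. On the segment $(p_d,p]$, the ratio
$$\frac{\|x-F(x,A)\|_A}{\|x-p_d\|_A}$$
is continuous by Lemma 6(ii), and we have just shown that it takes only the values 0 and 1. By Step 2 it equals 1 near $p_d$. So it equals 1 at $p$, and $F(p,A)=p_d$. ■

**Proof of Theorem 5.** By Lemma 10, it is enough to find a singleton that prevails. We claim that, in every partition of $N$ into three nonempty sets $S_1,S_2,S_3$, one of the sets prevails. Suppose not. Then the union of any two of them prevails. Treat the three sets as blocs, with types $t_i=(p_i,A_i)$.

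**Case (a).** Regard $S_1\cup S_2$ and $S_3$ as two agents with domain $Q(\mathcal A)$. The induced method is cohesive and unanimous within clusters, and it is strategy-proof by Lemma 6. By Lemma 10, $S_1\cup S_2$ always receives its own peak. So, for any fixed $t_3$, the pair $(S_1,S_2)$ is sovereign. By Lemma 9 we may assume that it is served at $p_1$ whenever its types are close. Take $t_2=t_3$ and $0<|p_1-p_3|<\delta$. The location is then $p_1$. It is also $p_3$, because $S_2\cup S_3$ prevails, a contradiction.

**Case (b).** Let $p_1,p_2,p_3$ form a nondegenerate triangle with sides shorter than $\delta$, and read indices modulo 3. Let $P_i$ be the orthogonal projection onto the direction of $p_{i+1}-p_i$, and put $A_i=P_i+\lambda(I-P_i)$ with $\lambda\ge1$. The three blocs share a location $y_\lambda$. Bloc $i$ can obtain $p_{i+1}$ by copying $t_{i+1}$, so $\|y_\lambda-p_i\|_{A_i}<\delta$. Thus $y_\lambda$ stays bounded and lies within $\delta/\sqrt\lambda$ of each of the three side lines. Letting $\lambda\to\infty$ gives a point on all three lines, which is impossible.

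This proves the claim. Suppose now that no singleton prevails. If $k\le n-2$ and $\{1,\dots,k\}$ does not prevail, the claim shows that $\{k+2,\dots,n\}$ prevails, so $\{1,\dots,k+1\}$ does not. By induction, $\{1,\dots,n-1\}$ does not prevail. Then $\{n\}$ does, a contradiction. ■

The Euclidean domain is not covered by Theorem 5, and it admits non-dictatorial methods such as one cluster served at the coordinatewise median. Even there, two distant towns cannot be given separate facilities.

**Theorem 11** *Let $m\ge1$, and let $\mathcal D$ contain the Euclidean preferences. Suppose a method on $\mathcal D$ is strategy-proof, cohesive and unanimous within clusters. Then $N$ is a single cluster at every Euclidean economy with at most two distinct peaks. In particular, the method is not separating.*

**Proof.** We use Lemmas 6–8 with $\mathcal A=\{I\}$; they do not require $m\geq 2$. Divide $N$ into two blocs, which form a sovereign pair. Let $F_1(a,b)$ and $F_2(a,b)$ be their locations when their peaks are $a$ and $b$. Call $(a,b)$ *split* if the blocs are different clusters. In that case $F_1(a,b)=a$, $F_2(a,b)=b$ and $|a-b|>\delta$.

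We first show that $y=F_1(a,b)$ always satisfies $(a-y)\cdot(b-y)\le0$. This is clear if $y=a$. Otherwise, move $a$ to $y+s(a-y)$ with $s>0$ small. Bloc 1 still receives $y$, which is not its peak, so bloc 2 receives $y$ too. Now move $b$ to $y+s(b-y)$. Bloc 2 still receives $y$ and the types are close, so Lemma 7(ii) gives the inequality. The same holds for $F_2$. Hence Lemma 8 applies to either bloc at any distance, with $q$ the peak of the other.

Suppose $(a,b)$ is split. Let $a'$ and $b'$ be the points of $[a,b]$ at distances $\delta/2$ and $\delta$ from $a$. By Lemma 8(i),
$$F_1(a',b)=a'\qquad\text{and}\qquad F_2(a,b')=b'.$$
Cohesion gives $F_1(a,b')=b'$, and then Lemma 6(i) gives $F_1(a',b')=b'$. If $(a',b)$ were not split, we would have $F_2(a',b)=a'$, and Lemma 6(i) would give $F_2(a',b')=a'$. This would violate cohesion at $(a',b')$.

So $(a',b)$ is split, and its peaks are closer by $\delta/2$. Repeating the argument produces a split economy whose peaks are within $\delta$, a contradiction. The last assertion follows by placing one agent at distance $\Delta$ from a common peak of all the others. ■

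We do not know whether, under the hypotheses of Theorem 11, all agents must also share one location at Euclidean economies with three or more distinct peaks.

Our last result shows when randomization removes the impossibility. A *random method* on $Q(\mathcal A)$ assigns to each economy a lottery over partitions and cluster locations. For $0<\delta<\Delta$, call it *$(\delta,\Delta)$-admissible* if, at each economy and with probability one, the outcome satisfies both conditions of Definition 1 with these thresholds and is efficient within clusters. Call it *strategy-proof* if truthful reporting always minimizes the expected value of $\|L_i-p_i\|_{A_i}$. The *elongation* of $\mathcal A$ is
$$\kappa=\sup_{A\in\mathcal A}\sqrt{\lambda_{\max}(A)/\lambda_{\min}(A)},$$
where $\lambda_{\max}$ and $\lambda_{\min}$ denote the extreme eigenvalues.

The construction below combines a rule that is insensitive to single reports with a chance of holding an agent to her report. That idea comes from the imposing mechanisms of Nissim, Smorodinsky and Tennenholtz (2012); see also Fotakis and Tzamos (2010).

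**Theorem 12** *A strategy-proof $(\delta,\Delta)$-admissible random method on $Q(\mathcal A)$ exists if $\ln(\Delta/\delta)\ge\kappa\,n(n-1)^2$, and does not exist if $\Delta/\delta<\kappa/2$. Hence one exists for some thresholds if and only if $\kappa$ is finite.*

**Proof.** **Existence.** Put $\Lambda=\ln(\Delta/\delta)$. Draw $r\in(\delta,\Delta)$ with density $1/(r\Lambda)$ and, independently, a uniformly random ordering of $N$. Link two agents if their peaks are at distance at most $r$. Take the connected components as clusters, and serve each at the peak of its first member in the ordering. This method is $(\delta,\Delta)$-admissible.

Consider an agent of type $(p,A)$, with $A$ scaled so that $|v|\le\|v\|_A\le\kappa|v|$ for all $v$. Suppose she reports a peak at distance $s$ from $p$. The values of $r$ at which her links change form a set $B$ of Lebesgue measure at most $(n-1)s$.

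If she is first in the ordering of $N$, the lie raises her cost from 0 to at least $s$. If she is not first and $r\notin B$, her cluster and its first member are unchanged, so she gains nothing. In the remaining case she gains at most her truthful cost, which is at most $\kappa(n-1)r$. The lie therefore raises her expected cost by at least
$$\frac sn-\int_B\frac{\kappa(n-1)r}{r\Lambda}\,dr\ \ge\ s\left(\frac1n-\frac{\kappa(n-1)^2}{\Lambda}\right)\ \ge\ 0 .$$

**Non-existence.** If $\kappa>2\Delta/\delta$, some shape $A\in\mathcal A$ has, after scaling, orthonormal eigenvectors $e_1,e_2$ with $\|e_1\|_A=1$ and $\|e_2\|_A<\delta/(2\Delta)$. Give every agent this shape. Put the peak of agent 1 at $\delta e_1$ and all other peaks at 0. Agents 1 and 2 share a location with probability one, so one of them has expected cost at least $\delta/2$. If she adds $\Delta e_2$ to her reported peak, she is at distance at least $\Delta$ from everyone else. She then forms her own cluster and is served at her report, at a cost of $\Delta\|e_2\|_A<\delta/2$. ■
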